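# THE CRITICAL EXPONENT 3/5 FOR THE SUMMABILITY HYPOTHESIS OF VISCOSITY METHODS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for viscosity and extragradient-type methods with powers $T^n$ often assume that $\sum_n\|T^{n+1}y_n-T^ny_n\|<\infty$ along the iterates. We ask when this assumption is true. For the basic scheme with one averaged mapping having a fixed point, constant damping and weights $an^{-r}$, it always holds if $3/5<r\le1$. If $0<r<3/5$, it fails for some firmly nonexpansive mapping of $\ell^2$, and the worst growth exponent of the partial sums is exactly $1/2-5r/6$. The case $r=3/5$ is left open. With a second fixed-point constraint, no choice of weights guarantees the assumption.

**Keywords:** averaged mapping; viscosity method; asymptotic regularity; positive definite function.

**2010 AMS Subject Classification:** 47H09, 47H10.

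## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $T:C\to C$, put $S=I-T$. The mapping $T$ is *averaged* if, for some $\mu>0$,
$$\|Tx-Ty\|^2\le\|x-y\|^2-\mu\|Sx-Sy\|^2\qquad\forall x,y\in C,\tag{1.1}$$
and *firmly nonexpansive* if one can take $\mu=1$. In either case $S$ is monotone.

Schu [1] proved strong convergence of an anchored iteration with powers $T^n$ under a regularity condition on $T$. Cai, Shehu and Iyiola [2] combined such powers with a system of variational inequalities. Fong [3] added finitely many nonexpansive mappings and studied
$$x_{n+1}=P_C[\alpha_n\nu f(x_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\rho F)T^ny_n],$$
where $y_n$ is computed from $x_n$ using the other constraints. Both [2] and [3] assume
$$\sum_{n=1}^\infty\|T^{n+1}y_n-T^ny_n\|<\infty.\tag{1.2}$$

This is a condition on the output of the algorithm. Can it be guaranteed by choosing the weights? Remark 3.1 shows that it cannot for general nonexpansive $T$, nor for averaged $T$ with a second constraint. We therefore take $T$ averaged and the other constraints trivial. With $F=I$, $\rho=\nu=1$ and $\gamma_n=\gamma$, we have $y_n=x_n$ and
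$$x_{n+1}=\alpha_nf(x_n)+\gamma x_n+(1-\gamma-\alpha_n)T^nx_n.\tag{1.3}$$

The closest estimates known to us do not decide (1.2). The Krasnosel'skiĭ–Mann rate [4] bounds its terms by $O(n^{-1/2})$. The viscosity rates in [5, 6] concern one fixed mapping rather than its growing powers. For $\alpha_n=an^{-r}$, the usual energy estimate bounds the sum over $N\le n<2N$ by $O(N^{(1-r)/2})$, which is insufficient for every $r\le1$.

We show that the answer changes at $r=3/5$. The upper bound rests on cancellation between orbits of different lengths. It uses the convexity argument behind the transportation formula of [7], and nonnegative multipliers in the spirit of Zames and Falb [8]. The matching example is obtained by prescribing orbits and extending, as in Genel and Lindenstrauss [9].

## 2. Preliminaries

We write $A\lesssim B$ if $A$ is at most a constant times $B$. The letter $c$ denotes positive constants.

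**Lemma 2.1** (Gallagher [10, Lemma 1], applied coordinatewise). *Fix $0<c_0<1$. For $t>0$, $\delta=c_0/t$, and finitely many vectors $a_\xi$ in a complex Hilbert space, indexed by real numbers,*
$$\int_0^t\Big\|\sum_\xi a_\xi e^{2\pi i\xi\tau}\Big\|^2d\tau\lesssim t^2\int_{\mathbb R}\Big\|\sum_{x\le\xi\le x+\delta}a_\xi\Big\|^2dx.$$

**Lemma 2.2.** *Let finitely many $X_s,X_s^+\in H$, with $v_s=X_s-X_s^+$, satisfy $\|X_s^+\|^2+\|v_s\|^2\le\|X_s\|^2$ and*
$$\|X_s^+-X_t^+\|^2+\|v_s-v_t\|^2\le\|X_s-X_t\|^2+\varepsilon.$$
*Then there is a firmly nonexpansive $T:H\to H$ with $T0=0$ and*
$$\|Tx-X_s^+\|^2+\|Sx-v_s\|^2\le\|x-X_s\|^2+\varepsilon\qquad\forall x,s.$$

*Proof.* Take orthonormal $e_s\in\ell^2$. The map $(X_s,\sqrt\varepsilon e_s)\mapsto2X_s^+-X_s$, $(0,0)\mapsto0$, is nonexpansive. The Kirszbraun–Valentine theorem [11] extends it to a nonexpansive $G:H\oplus\ell^2\to H$. Put $Tx=(x+G(x,0))/2$ and use the parallelogram law. □

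**Lemma 2.3.** *Let $\nu_p$, $p\in\mathbb Z\setminus\{0\}$, be positive measures on $[-\pi,\pi]$ with combined mass at most $R^2$. Suppose that*
$$\mathcal C(h,\phi)=\sum_p\int e^{i(h\omega+2\pi p\phi)}d\nu_p(\omega),\qquad h\in\mathbb Z,$$
*is real and Lipschitz in $\phi$. Suppose that $F_B=\sum_{h=0}^{B-1}\mathcal C(h,\cdot)$ satisfies $F_B'\le\Lambda$ a.e. for $1\le B\le Q$. For these $B$, the numbers $\mathcal S_p(B)=\int|\sum_{h=0}^{B-1}e^{ih\omega}|^2d\nu_p$ satisfy*
$$\text{(a)}\quad\mathcal S_p(B)\lesssim\frac{\Lambda B}{|p|},\qquad\text{(b)}\quad\sum_p|p|^{1/2}\mathcal S_p(B)\lesssim B^{3/2}R\sqrt\Lambda\,\log(2B).$$

*Proof.* The function $\Lambda-F_B'$ is nonnegative with mean $\Lambda$, so $2\pi|p||\widehat F_B(p)|\le\Lambda$. Since $\mathcal S_p(B)\le2\operatorname{Re}\sum_{b\le B}\widehat F_b(p)$, (a) follows.

The Fourier coefficients $g_h$ of $g(\omega)=(1-e^{i\omega})^{-1/2}$ vanish for $h<0$. For $h\ge0$ they are positive, decreasing and $O((h+1)^{-1/2})$. Put $a_h=g_h(1-h/B)_+$ and $F=\sum_{h\ge0}a_h\mathcal C(h,\cdot)=\sum_{b=1}^B(a_{b-1}-a_b)F_b$. For $\phi>0$ we have $F_b(0)-F_b(-\phi)\le\min(\Lambda\phi,2bR^2)$. Hence
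$$\int_0^\infty\frac{F(0)-F(-\phi)}{\phi^{3/2}}d\phi\lesssim R\sqrt\Lambda\sum_b(a_{b-1}-a_b)\sqrt b\lesssim R\sqrt\Lambda\log(2B).$$
Because $\mathcal C(0,\cdot)$ is Lipschitz, $\sum|p|^{1/2}\|\nu_p\|<\infty$. By Fubini's theorem, the left side is a positive constant times
$$\sum_p|p|^{1/2}\int\operatorname{Re}\big(e^{i\pi\operatorname{sgn}(p)/4}G(\omega)\big)d\nu_p,\qquad G(\omega)=\sum_ha_he^{ih\omega}.$$
On $(0,2\pi)$ we have $\operatorname{Re}(e^{-i\pi/4}g(t))=(2\sin\frac t2)^{-1/2}\cos\frac t4\ge0$, and this is $\gtrsim\sqrt B$ on $(0,\pi/B]$. Since $G$ is a Fejér mean of $g$,
$$\operatorname{Re}(e^{-i\pi/4}G(\omega))\gtrsim\sqrt B\int_0^{\pi/B}\frac{\sin^2(B(\omega-t)/2)}{B(|\omega|+\pi/B)^2}dt\gtrsim B^{-3/2}\Big|\sum_{h=0}^{B-1}e^{ih\omega}\Big|^2.$$
Conjugation gives the same bound for $e^{i\pi/4}$. This proves (b). □

**Lemma 2.4.** *Let $\Phi(h,k)=e^{-|k|}-\int_0^\infty e^{-t-|k+th|}dt$. For all real $h,k$,*
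$$\Psi(h,k):=\int_1^\infty\Phi(\sigma h,k/\sigma)\frac{d\sigma}{\sigma^2}\ge\frac{|h|}{2(1+|h|)^2}\exp\Big(-\frac{2|k|}{1+|h|}\Big).$$

*Proof.* If $hk\ge0$, then $\Psi=\frac{|h|}{1+|h|}\int_0^1e^{-|k|v}dv$, which gives the bound. By symmetry and continuity, it remains to treat $\Psi(h,-k)$ with $h,k>0$ and $h\ne1$. For $v\ne h$, direct integration gives
$$\Phi(h/v,-kv)=\frac{2hv\,e^{-kv^2/h}}{v^2-h^2}-\frac{he^{-kv}}{v-h}=\frac d{dv}\int_v^{v^2/h}\frac{he^{-kw}}{w-h}dw.$$
The last integral tends to $0$ as $v\to0$, and to $he^{-kh}\log2$ from both sides as $v\to h$. Thus
$$\Psi(h,-k)=\int_1^{1/h}\frac{he^{-kw}}{w-h}dw.$$
This is the integral of $he^{-kw}/|w-h|$ over the interval between $1$ and $1/h$. Restricting it to $w\le2/(1+h)$ gives the bound. □

## 3. Main Results

Fix $0<\gamma<1$, $\lambda=1-\gamma$, $0<a\le\lambda$ and $0<r\le1$, and let $\alpha_n=an^{-r}$. For a sequence generated by (1.3), put
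$$d_n=\|T^{n+1}x_n-T^nx_n\|,\qquad\Sigma(N)=\sum_{N\le n<2N}d_n.$$
In both proofs $N$ is large, $\alpha=N^{-r}$ and $K=\alpha^{-1/3}$, so that $K^3\le N$. Constants do not depend on $N$. Other notation is local to each proof.

**Theorem 3.1.** *Let $T:C\to C$ be averaged with a fixed point, let $f:C\to C$ be a contraction, and let $x_1\in C$. If $r<1$, then for every $\epsilon>0$,*
$$\Sigma(N)\lesssim N^\epsilon\big(N^{1/2-5r/6}+N^{-(1-r)/2}\big).$$
*If $r=1$, then $\Sigma(N)\lesssim N^{-c}$ for some $c>0$. In particular, $\sum d_n<\infty$ whenever $3/5<r\le1$.*

*Proof.* Put
$$E_n=\|x_n-T^nx_n\|^2+\sum_{k=0}^{n-1}\|ST^kx_n\|^2.$$
Comparison with a fixed point shows that $x_n$, $T^kx_n$ and $E_n$ are bounded. Since $\|ST^kx_n\|$ decreases in $k$, we have $nd_n^2\le E_n$. Therefore
$$\Sigma(N)^2\le\sum_{N\le n<2N}E_n.\tag{3.1}$$

**Step 1. We derive an energy inequality.** Let $Y_n:[0,1]\to C$ be the polygonal path with $Y_n(k/n)=T^kx_n$, and let $c_n=\int_0^1Y_n$. For $z$ in a bounded subset of $C$, sum (1.1) over the pairs $(T^kx_n,z)$, $k<n$. This gives
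$$\|T^nx_n-z\|^2\le\|x_n-z\|^2-2n\langle Sz,c_n-z\rangle-\frac\mu4\sum_{k<n}\|ST^kx_n\|^2+O(n\|Sz\|^2).$$
Expanding (1.3) and using the strong monotonicity of $I-f$, we obtain
$$\begin{aligned}\|x_{n+1}-z\|^2\le{}&(1-c\alpha_n)\|x_n-z\|^2-cE_n+2\lambda n\langle Sz,x_n-c_n\rangle\\&+2\langle\alpha_n(f(z)-z)-\lambda nSz,x_n-z\rangle+O(\alpha_n^2+n\|Sz\|^2).\end{aligned}\tag{3.2}$$

The contraction principle gives bounded points $z_n\in C$ with
$$\lambda nSz_n=\alpha_n(f(z_n)-z_n)=:b_n.$$
Monotonicity of $S$ and strong monotonicity of $I-f$ give $\|z_{n+1}-z_n\|\lesssim1/n$, and hence $\|b_{n+1}-b_n\|\lesssim\alpha_n/n$. With $\ell_n=E_n+\alpha_n\|x_n-z_n\|^2$, Young's inequality turns (3.2) into
$$c\ell_n\le\|x_n-z_n\|^2-\|x_{n+1}-z_{n+1}\|^2+2\langle b_n,x_n-c_n\rangle+O\Big(\alpha_n^2+\frac1{n^2\alpha_n}\Big).\tag{3.3}$$
The task is to find cancellation in the inner products.

**Step 2. We nearly close the paths.** Put $\bar Y_1=Y_1$ and $\bar Y_{n+1}=\gamma\bar Y_n+\lambda Y_n$. Then $\bar Y_n=\sum_{i\le n}\pi_{ni}Y_i$ is a convex combination with $\pi_{ni}\lesssim\gamma^{n-i}$. For $0\le\theta<1$, define
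$$D_n=-Y_n'/n,\qquad U_n=Y_n-\bar Y_n=(\bar Y_{n+1}-\bar Y_n)/\lambda,$$
$$Z_n=(1-\theta)Y_n+\theta\bar Y_n,\qquad V_n=(1-\theta)D_n+\theta\sum_i\pi_{ni}D_i.$$
Extend these functions with period one, and put $Z_n^\circ=Z_n-\int_0^1Z_n$. Off the integers,
$$Z_n'=-nV_n-U_n+e_n,\qquad e_n=\theta\sum_i\pi_{ni}(n-i)D_i.\tag{3.4}$$
At the integers, $Z_n$ jumps by $j_n=x_n-\bar Y_n(1-)$, and $j_{n+1}=\gamma j_n+\alpha_n(f(x_n)-T^nx_n)$.

On its $k$th segment, $Y_i$ is within $\|D_i\|$ of $T^kx_i$, and $D_i=ST^kx_i$. So, at any two arguments,
$$q_{ii'}:=\langle D_i-D_{i'},Y_i-Y_{i'}\rangle+2\|D_i\|^2+2\|D_{i'}\|^2\ge0.$$
Let $\varepsilon_n(\theta)\ge0$ be half the mean of $q_{ii'}(\theta,\theta)$, with $i,i'$ independently distributed according to the weights defining $Z_n(\theta)$. Averaging gives
$$\langle V_n(\theta)-V_m(\theta'),Z_n(\theta)-Z_m(\theta')\rangle+\varepsilon_n(\theta)+\varepsilon_m(\theta')\ge0.\tag{3.5}$$

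Let $0\le\beta\le5r/3$ and $\ell=N^{-\beta}$. Until Step 6, assume that every Lipschitz $\psi$ with compact support in $(0,\infty)$ satisfies
$$\sum_n|\psi(n/N)|\ell_n+\sup_\theta\Big|\sum_n\psi(n/N)\langle b_n,Z_n^\circ(\theta)\rangle\Big|\lesssim N\ell.\tag{$H_\beta$}$$
Put $R=\sqrt{\ell/\alpha}$. Then $K^{-2}\le R^2=K^3\ell\le N\ell$ and $K\alpha^2\le\ell$.

Say that a sequence has *size* $t$ if its root mean square over $n\in NJ$ is $O(t)$ for each compact interval $J\subset(0,\infty)$. We have $\|j_n\|\lesssim\alpha_n$ and the following sizes.

| Sequence | Size |
|---|---|
| $\Vert Z_n-z_n\Vert_\infty,\ \Vert\bar Y_n-z_n\Vert_\infty$ | $R$ |
| $\Vert j_n-b_n/\lambda\Vert$ | $\alpha R$ |
| $\Vert U_n\Vert_\infty$ | $\sqrt\ell$ |
| $\Vert Z_n'\Vert_2,\ \Vert\bar Y_n'\Vert_2$ | $\sqrt{N\ell}$ |
| $\Vert e_n\Vert_2,\ (\int\varepsilon_n)^{1/2}$ | $\sqrt{\ell/N}$ |

These follow from the geometric decay of $\pi_{ni}$, the recursion for $j_n$, and the bounds
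$$\|Y_n-z_n\|_\infty\le\|x_n-z_n\|+O(\alpha_n),\qquad\|D_n\|_2^2\le E_n/n,$$
$$\|Y_{n+1}-Y_n\|_\infty\le\|x_{n+1}-x_n\|+\|Sx_n\|\lesssim\sqrt{E_n}+\alpha_n.$$
For $\varepsilon_n$, also use $D_i-D_{i'}=-\frac1i(Y_i-Y_{i'})'+\frac{i'-i}iD_{i'}$, which gives
$$\int q_{ii'}(\theta,\theta)d\theta\lesssim\frac{\|Y_i-Y_{i'}\|_\infty^2}i+(1+|i-i'|^2)(\|D_i\|_2^2+\|D_{i'}\|_2^2).$$

**Step 3. We verify the hypothesis of Lemma 2.3.** Fix $J$. Choose a nonnegative Lipschitz $\chi$, compactly supported in $(0,\infty)$ and equal to one near $J$. Put $\chi_n=\chi(n/N)$, $Q=\lfloor N/K\rfloor$ and
$$\Gamma_{nm}(\phi)=\int_0^1\langle Z_n^\circ(\theta),Z_m^\circ(\theta+\phi)\rangle d\theta,\qquad\mathcal C(h,\phi)=\frac1N\sum_n\chi_n\chi_{n+h}\Gamma_{n,n+h}(\phi).$$
By Parseval's identity, $\mathcal C$ has the form required in Lemma 2.3, with mass $O(R^2)$ and
$$\mathcal S_p(B)=\frac1N\sum_s\Big\|\sum_{s\le n<s+B}\chi_n\widehat Z_n(p)\Big\|^2.$$

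Let $m=n+h$ with $1\le h<Q$, and let $\phi\notin\mathbb Z$. Evaluate functions indexed by $n$ at $\theta$, and those indexed by $m$ at $\theta+\phi$. Put $W=Z_n-Z_m$, with midpoint values at jumps. Since $\|z_n-z_m\|\lesssim1/K$, the sequence $\|W\|_\infty$ has size $R$. On the circle,
$$\Gamma_{nm}'=\int\langle W,dZ_m\rangle=\int\langle W,dZ_n\rangle.$$
Thus (3.4) and (3.5) yield
$$\begin{aligned}h\Gamma_{nm}'\le{}&nm\int(\varepsilon_n+\varepsilon_m)+\int\langle me_n-ne_m,W\rangle\\&+m\langle j_n,W(0)\rangle-n\langle j_m,W(-\phi)\rangle\\&-m\int\langle U_n-U_m,W\rangle-h\int\langle U_m,W\rangle.\end{aligned}$$
Apply $N^{-1}\sum_n\chi_n\chi_m$. The first line contributes $O(N\ell)$.

In the second line, replacing both $mj_n$ and $nj_m$ by $nb_n/\lambda$ costs $O(N\alpha R^2)=O(N\ell)$. Moreover,
$$W(0)-W(-\phi)=Z_n^\circ(0)-Z_n^\circ(-\phi)+Z_m^\circ(0)-Z_m^\circ(\phi)+O(\alpha).$$
At the same cost, $\chi_n\chi_mnb_n$ may be replaced by $\chi_n^2nb_n$ or $\chi_m^2mb_m$. By $(H_\beta)$, this line contributes $O(N\ell)$.

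For the third line, note that
$$2\lambda\langle U_n-U_m,W\rangle=\|\bar Y_{n+1}-\bar Y_{m+1}\|^2-\|\bar Y_n-\bar Y_m\|^2+O(\|U_n\|^2+\|U_m\|^2),$$
$$2\lambda\langle U_m,W\rangle=\|Z_n-\bar Y_m\|^2-\|Z_n-\bar Y_{m+1}\|^2+O(\|U_m\|^2).$$
Summation by parts in $n$ bounds the contribution of its first term by $O(R^2+N\ell)$. Now divide by $h$ and sum over $1\le h<B\le Q$. Summation by parts in $m$ bounds the total contribution of the last term by $O(R^2+Q\ell)$.

Finally, $|\partial_\phi\mathcal C(0,\phi)|\lesssim R\sqrt{N\ell}\le N\ell$. Hence Lemma 2.3 applies with $\Lambda\lesssim N\ell\log N$.

**Step 4. We bound local means at a typical time.** Let $\mathbb E_s$ denote the average over $s\le n<s+Q$, and let $\operatorname{Av}$ denote the average over $s\in NJ$. Put
$$M_s(\theta,\tau)=\mathbb E_sZ_n^\circ(\theta+\tau/n).$$
We claim that, uniformly in $\theta$,
$$\operatorname{Av}\frac1{KN}\int_0^{KN}\|M_s(\theta,\tau)\|^2d\tau\lesssim K\ell\log^4N.\tag{3.6}$$
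Expand $Z_n^\circ$ in its Fourier series. The modes $|p|>Q$ contribute $O(N\ell/Q^2+\alpha^2/Q)=O(\ell)$. Split the others into blocks $P\le|p|<2P$, with $P\le Q$ dyadic.

Apply Lemma 2.1 to one block, with frequencies $p/n$, $t=KN$ and a small $c_0$. Each set
$$I_{p,x}=\{n\in[s,s+Q):x\le p/n\le x+\delta\}$$
is an interval of at most $B=\lceil Q/P\rceil$ integers. For given $x$, only $O(1+P/K)$ of these sets are nonempty. Put
$$A_p(t)=\sum_{n<t}\chi_n\widehat Z_n(p),\qquad G_p(t)=\frac1B\sum_{|t'-t|\le B}\|A_p(t')-A_p(t)\|^2.$$
If $I_{p,x}=[t,t')$, then $\|\sum_{I_{p,x}}\widehat Z_n(p)\|^2\le2G_p(t)+2G_p(t')$.

An integer in $(s,s+Q)$ is such an endpoint for a set of $x$ of measure $O(P/N^2)$. For $s$ and $s+Q$, the measure is at most $\delta$. These measures add up to $O(P/(KN))$. Also,
$$N^{-1}\sum_tG_p(t)=2B^{-1}\sum_{b\le B}\mathcal S_p(b).$$
By Cauchy–Schwarz in $p$, the block therefore contributes at most a constant times
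$$\Big(1+\frac PK\Big)\frac P{Q^2}\max_{b\le B}\sum_{P\le|p|<2P}\mathcal S_p(b).$$
If $P\le K$, Lemma 2.3(a) bounds this by $O(\Lambda/Q)$. If $P>K$, Lemma 2.3(b) bounds it by $O(K^{-1}R\sqrt{\Lambda/Q}\log N)$. Both are $O(K\ell\log^2N)$. The triangle inequality over the $O(\log N)$ blocks proves (3.6).

**Step 5. We transfer the bound to time zero.** We show that
$$\rho^2:=\sup_\theta\operatorname{Av}\|M_s(\theta,0)\|^2\lesssim K\ell(1+K^4/N)\log^4N.\tag{3.7}$$
Fix $s,\theta$, and write $M(\tau)=M_s(\theta,\tau)$ and $\theta_n=\theta+\tau/n$. Put
$$\bar Z=\mathbb E_s\!\int Z_n,\qquad\bar V=\mathbb E_s\!\int V_n,\qquad\bar\varepsilon=\mathbb E_s\!\int(\varepsilon_n+\langle V_n,Z_n-\bar Z\rangle).$$
Averaging (3.5) over its second point shows that
$$q_n:=\langle V_n-\bar V,Z_n-\bar Z\rangle+\varepsilon_n+\bar\varepsilon\ge0,\qquad\mathbb E_s\!\int q_n=2\bar\varepsilon\ge0.$$
Put $V(\tau)=\mathbb E_sV_n(\theta_n)-\bar V$. Averaging (3.5) over the pairs $(\theta_n,\theta_m)$ gives $\langle V(\tau),M(\tau)\rangle\le\mathbb E_sq_n(\theta_n)$.

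Write $dM=-V\,d\tau+d\Xi$, and let $|\Xi|$ be the total variation of $\Xi$ on $[0,KN]$. Integrate $d\|M\|^2$ over $[\tau',\tau]$, maximize over $\tau'\le\tau$, and use Young's inequality. This gives
$$\|M(0)\|^2\lesssim\|M(\tau)\|^2+KN\bar\varepsilon+|\Xi|^2,\qquad0\le\tau\le KN.\tag{3.8}$$

By (3.4),
$$n\int\langle V_n,Z_n-\bar Z\rangle=\langle j_n,x_n-\bar Z\rangle+\int\langle e_n-U_n,Z_n-\bar Z\rangle+O(\alpha^2).$$
Divide by $n$ and average. The $U_n$ term telescopes as in Step 3. Replacing $j_n/n$ by $b_s/(\lambda s)$ and using $\mathbb E_sx_n-\bar Z=M_s(0,0)$, we get
$$N\operatorname{Av}\bar\varepsilon\lesssim\ell+R^2/Q+\alpha\rho.$$

The measure $d\Xi$ consists of jumps of total length $O(K\alpha)$ and the density $\mathbb E_sn^{-1}(e_n-U_n)(\theta_n)-\bar V$. Integrating (3.4) shows that $N\bar V$ has size $\alpha+R/Q+\sqrt{\ell/N}$. For the $U_n$ term, write
$$\lambda U_n(\theta_n)=[\bar Y_{n+1}(\theta_{n+1})-\bar Y_n(\theta_n)]+[\bar Y_{n+1}(\theta_n)-\bar Y_{n+1}(\theta_{n+1})].$$
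The first bracket telescopes, and its contribution to $|\Xi|$ has size $KR/Q$. Since $|\theta_n-\theta_{n+1}|\lesssim K/N$, the norm of the second bracket has time integral $O(K^2\|\bar Y_{n+1}'\|_2)$. Altogether, $|\Xi|$ has size
$$K\alpha+KR/Q+K^2\sqrt{\ell/N}\lesssim\sqrt{K\ell}.$$
Average (3.8) over $s$ and $\tau$, apply (3.6), and absorb $K\alpha\rho$ by Young's inequality. This proves (3.7).

**Step 6. We conclude for $r<1$.** Put $\beta_*=\min(5r/3,2-r)$ and $\ell_*=N^{-\beta_*}$. Suppose that $(H_\beta)$ holds with $\beta<\beta_*$. For finitely supported vectors $g_n$, let $\bar g_n=Q^{-1}\sum_{n-Q<s\le n}g_s$. Then
$$\sum_n\langle g_n,Z_n^\circ(\theta)\rangle=\sum_s\langle g_s,M_s(\theta,0)\rangle+\sum_n\langle g_n-\bar g_n,Z_n^\circ(\theta)\rangle.\tag{3.9}$$
For $g_n=\psi(n/N)b_n$, the modulus of this expression is at most a constant times
$$N\alpha(\rho+R/K)\lesssim N\sqrt{\ell\ell_*}\log^2N.$$
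Here we used $\alpha^2K=\alpha^{5/3}\le\ell_*$ and $\alpha^2K^5/N=(\alpha^{5/3}/(N^2\alpha))^{1/2}\le\ell_*$.

Since $x_n-c_n=Z_n^\circ(0)+O(\|U_n\|_\infty)$, summing (3.3) by parts gives
$$\frac1N\sum_n|\psi(n/N)|\ell_n\lesssim\ell N^{r-1}+\sqrt{\ell\ell_*}\log^2N.$$
Thus $(H_{\beta'})$ holds whenever $\beta'<\min(\beta+1-r,(\beta+\beta_*)/2)$. Boundedness gives $(H_0)$. Finitely many repetitions give $(H_\beta)$ for any $\beta<\beta_*$, and (3.1) applies.

**Step 7. We conclude for $r=1$.** Taking a fixed point in (3.2) gives $(H_1)$. Hence $\rho\lesssim N^{-1/6}\log^2N$.

Let $\eta=1/100$, $N_0=\lceil N^{1-\eta}\rceil$ and $w_{N_0-1}=z_{N_0}$. The contraction principle defines bounded points $w_n\in C$ by
$$s_n+\lambda nSw_n=\alpha_n(f(w_n)-w_n),\qquad s_n=w_n-w_{n-1}.$$
We have $s_{N_0}=0$, and monotonicity gives $\|s_n\|/n\le\|s_{n-1}\|/(n-1)+O(n^{-3})$. So $\|s_n\|/n+\|Sw_n\|\lesssim N_0^{-2}$.

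Apply (3.2) with $z=w_{n+i}$ and average over $0\le i<N^{5/6}$. Here $\alpha_n(f(z)-z)-\lambda nSz=s_{n+i}+O(N^{2\eta-7/6})$. Let $t_n$ and $g_n$ be the averages of $\|x_n-w_{n+i-1}\|^2$ and $\lambda nSw_{n+i}$. For some $c\in(0,1)$ and all $N_0\le n<2N$,
$$t_{n+1}\le(1-c/n)t_n-cE_n+2\langle g_n,x_n-c_n\rangle+O(N^{2\eta-7/6}).$$
Also $\|g_n\|\lesssim N^{2\eta-1}$ and $\|g_{n+1}-g_n\|\lesssim N^{2\eta-11/6}$. Multiply by $((n+1)/N)^c$ and sum. Applying (3.9) on each dyadic block, at that block's scale, gives
$$\sum_{N\le n<2N}E_n\lesssim N^{-c\eta}+N^{2\eta-1/6}\log^3N.$$
Now (3.1) completes the proof. □

**Theorem 3.2.** *Let $0<r<3/5$. There are a firmly nonexpansive $T:\ell^2\to\ell^2$ with $T0=0$ and a constant mapping $f\equiv u$ such that, for every $x_1$ and all sufficiently large $N=2^i$,*
$$\Sigma(N)\gtrsim N^{1/2-5r/6}(\log N)^{-5}.$$
*In particular, $\sum d_n=\infty$.*

*Proof.* We first treat one large $N$. Put
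$$P=\log^2N,\quad L=K\sqrt N,\quad L_0=L/P,\quad\ell=K^{-5}P^{-6},\quad A=K\ell,$$
$$v^2=AK/L_0^2=\ell P^2/N,\qquad\varepsilon=v^2/\log N.$$
Since $r<3/5$, we have $K^5P^2\le N$. For $N\le n\le2N$ we construct curves $X_n(\tau)$, $0\le\tau\le n$, with three orthogonal components $X_n^1,X_n^2,X_n^3$.

For two points $X_n(\tau)$ and $X_m(\tau')$, put $h=m-n$, and let $\kappa$ be an element of $\tau'-\tau+m\mathbb Z$ of least modulus. Call the pair *far* if $|h|>N/(10K)$. Call it *aligned* if it is not far and $|\kappa|\le L_0+2K|h|$. Put
$$\mathfrak m=\frac{AP}N\min\Big(\frac{K|h|}L,\frac L{K|h|}\Big)$$
for aligned pairs, and $\mathfrak m=0$ otherwise. Finally, let
$$G_i=-\frac d{dt}\Big|_{t=0}\|X_n^i(\tau+t)-X_m^i(\tau'+t)\|^2.$$

**Step 1. We construct a component of speed $v$.** Take $\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|_2=1$, and put $\varphi_t(x)=L_0^{-1/2}\varphi((x-t)/L_0)$. The function $\Gamma(t)=1-\langle\varphi_0,\varphi_t\rangle$ is comparable to $\min(1,t^2/L_0^2)$. Take a smooth $\chi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. In $L^2(\mathbb R)$, put $X_n^1=Y_n+w_n$, where
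$$Y_n(\tau)=\sqrt A\,\chi\Big(\frac{\cdot}{KN}\Big)\sum_{j\in\mathbb Z}\varphi_{\tau+jn},\qquad w_n(\tau)=\frac{\alpha_n}\lambda\sum_{j=0}^1\Big(1-\frac{\tau+jn}{2n}\Big)\varphi_{\tau+jn}.$$
Integration by parts gives
$$\frac d{dt}\langle Y_n,Y_m\rangle=\frac\ell N\sum_{i,j}\int(\chi^2)'\Big(\frac x{KN}\Big)\varphi_{\tau+jn}\,\varphi_{\tau+\kappa+(j+i)m}\,dx.$$
Only terms with $|j|\le2K$ and $|\kappa+jh+im|\le L_0$ occur.

For a far pair, $|h|>2L_0$. Each $i$ then admits at most one $j$, so the double sum is $O(K|h|/N)$.

Otherwise only $i=0$ occurs, and the sum vanishes unless the pair is aligned. It has $O(1+L_0/|h|)$ nonzero terms, and it equals
$$\sum_j(\chi^2)'\Big(\frac{\tau+jn}{KN}\Big)(1-\Gamma(\kappa+jh))+O(1)=O(1+K^2|h|/L_0).$$
The last estimate uses the Lipschitz bound $O(1/L_0)$ for $\Gamma$ and a Riemann sum for $\int(\chi^2)'=0$. Consequently,
$$\Big|\frac d{dt}\|Y_n-Y_m\|^2\Big|\lesssim\frac\ell N+\mathfrak m+\frac{A|h|}{N^2}\mathbf1_{\rm far}.\tag{3.10}$$

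Inner products between translates of $\varphi$ are constant along the motion. Thus $\frac d{dt}\|w_n-w_m\|^2=O(\alpha^2/N)=O(\varepsilon)$, and
$$-2\frac d{dt}\langle w_n,Y_n-Y_m\rangle=\frac{\alpha_n\sqrt A}{\lambda n}(\Gamma(\kappa)+\Gamma(\kappa_1)),\tag{3.11}$$
where $\kappa_1$ is a residue of $\kappa+h$ modulo $m$ of least modulus. The symmetric term with $w_m$ is also nonnegative. Since $\alpha\sqrt A/N=Pv^2$, for pairs that are not far (3.11) is at least $cPv^2g$, where $g=\min(1,(|\kappa|+|h|)^2/L_0^2)$.

For those pairs, comparing corresponding bumps gives
$$\|\dot Y_n-\dot Y_m\|^2\lesssim v^2\min(1,(|\kappa|+K|h|)^2/L_0^2)\lesssim v^2g+\mathfrak m.$$
Indeed, if $g<1$, the pair is aligned and $\mathfrak m\ge v^2\min(1,K|h|/L_0)$. We always have $\|\dot Y_n\|\lesssim v$ and $\|\dot w_n\|^2\lesssim\varepsilon$. Since $P\to\infty$, there is a constant $c_1$ such that
$$G_1-\|\dot X_n^1-\dot X_m^1\|^2\ge-c_1\big(\varepsilon+\mathfrak m+(v^2+A|h|/N^2)\mathbf1_{\rm far}\big).\tag{3.12}$$
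The same computations give $-\frac d{d\tau}\|X_n^1\|^2\gtrsim Pv^2$.

**Step 2. We compensate for far pairs.** Put $\eta=\alpha/N$ and
$$X_n^2(\tau)=\frac{\alpha_ne^{-\eta\tau}}{\alpha_n+\lambda n\eta}=\frac{e^{-\eta\tau}}{1+(\lambda/a)(n/N)^{1+r}}\in\mathbb R.$$
Its squared speed is $O(\varepsilon)$, its modulus decreases, and
$$G_2=2\eta|X_n^2-X_m^2|^2\ge c\alpha h^2/N^3-O(\varepsilon).$$
For far pairs, $\alpha h^2/N^3\gtrsim P^4(v^2+A|h|/N^2)$. So $G_2$ covers the last term of (3.12).

**Step 3. We compensate for aligned pairs.** Let $A'=c_2AP$, with a large constant $c_2$. Define
$$E_\sigma(y)=\sum_{i\in\mathbb Z}e^{-|y+iN|/(L\sigma)},\qquad\mathcal C_0(s,y)=A'\int_1^K\int_0^\infty\frac{e^{-j/(K\sigma^2)}}{1+j/(\lambda N)}E_\sigma(y+js)\,dj\,\frac{d\sigma}{\sigma^2}.$$
Since $e^{-|y|}$ is positive definite, so is $\mathcal C_0$. Hence $\mathcal C_0$ is the correlation function of a continuous map $F_0$ from $\mathbb R^2$ into a separable Hilbert space. This map has period $N$ in $y$ and constant squared norm $O(A'K^2)=O(\ell P/\alpha)$.

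Put $\partial=\partial_y+(\lambda N)^{-1}\partial_s$. Applying $\partial$ cancels the denominator, so $|\partial\mathcal C_0|\lesssim A'K\log N/L$. Integration by parts in $j$ gives
$$-s\,\partial\mathcal C_0(s,y)=A'\sum_i\int_1^K\Phi\Big(\frac{\sigma Ks}L,\frac{y+iN}{L\sigma}\Big)\frac{d\sigma}{\sigma^2}.$$

Let $0<|s|\le2N$ and $|y|\le N/2$. For $|i|\le N^2$, extending the integral to infinity adds at most $\min(1/K,L/|y+iN|)$. These errors sum to $O(1/K)$. The terms with $|i|>N^2$ sum to at least $-O(1/K)$, because $\Phi(h,k)\ge-e^{-|k|/2}-e^{-|k|/(2|h|)}$. Since $\Psi\ge0$ by Lemma 2.4,
$$-s\,\partial\mathcal C_0(s,y)\ge A'\Psi(Ks/L,y/L)-O(\ell P).\tag{3.13}$$

Let $B=\alpha^{-1/2}$. Rescale a fixed smooth even probability density to a density $\varrho$ supported in $[-B,B]\times[-L,L]$. The map $F=F_0*\varrho$ has correlation $\mathcal C=\mathcal C_0*\varrho*\varrho$, and
$$\|\partial_sF\|^2\lesssim\ell P,\qquad\|\partial_s^2F\|^2\lesssim\alpha\ell P,\qquad\|\partial F\|^2=-\partial^2\mathcal C(0)\lesssim\frac{A'K\log N}{L^2}\lesssim\varepsilon.$$
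Define
$$X_n^3(\tau)=F\big(n+\tau/(\lambda n),\,N\tau/n\big).$$
Its norm is constant and its squared speed is $O(\varepsilon)$. Moreover,
$$G_3=-\frac{2Nh}{nm}\,\partial\mathcal C(h+O(1),y),\qquad|y|\le|\kappa|+|h|.$$

If $|h|\le10B$, both $G_3$ and $\mathfrak m$ are $O(\varepsilon)$. Otherwise the convolution involves only $s$ with $s/h\in[1/2,2]$, and (3.13) applies by periodicity. For aligned pairs it involves only second arguments of size $O(L+K|h|)$. Lemma 2.4 therefore gives, in all cases,
$$G_3\ge cc_2\mathfrak m-O(\varepsilon),$$
with $c$ independent of $c_2$. Choose $c_2\ge c_1/c$.

**Step 4. We construct the mapping.** Adding the three components gives
$$-\frac d{dt}\|X_n-X_m\|^2\ge\|\dot X_n-\dot X_m\|^2-O(\varepsilon),\qquad-\frac d{d\tau}\|X_n\|^2\ge\|\dot X_n\|^2.$$
Integrate over one unit of time and use Jensen's inequality. Lemma 2.2 then applies to the pairs $(X_n(k),X_n(k+1))$, $0\le k<n$, and provides $T$.

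Take $u=(\varphi_0,1,0)$. We claim that
$$e_n=X_{n+1}(0)-\alpha_nu-\gamma X_n(0)-(\lambda-\alpha_n)X_n(n)$$
satisfies $\|e_n\|^2\lesssim\alpha\ell P$.

- In the first component, $Y_n(n)=Y_n(0)$ and $w_n(0)-w_n(n)=\alpha_n\varphi_0/\lambda$. The error is $O(Kv+\alpha\sqrt{AK}+\alpha/L_0)$.
- In the second component, expanding the exponential gives an error $O(1/N+\alpha^2)$.
- In the third, the first-order terms of $F(n+1,0)-\gamma F(n,0)-\lambda F(n+1/\lambda,0)$ cancel. The error is $O(\|\partial_s^2F\|+\alpha\|F\|)$.

Each of these is $O(\sqrt{\alpha\ell P})$, as claimed.

**Step 5. We estimate the true iterates.** Let $x_n$ solve (1.3) with $f\equiv u$ and $\|x_N\|\le N$. Put $\xi_n=x_n-X_n(0)$, $\xi_n'=T^nx_n-X_n(n)$ and
$$\mathcal F_n=\sum_{k<n}\|ST^kx_n-(X_n(k)-X_n(k+1))\|^2.$$
Lemma 2.2 gives $\|\xi_n'\|^2\le\|\xi_n\|^2-\mathcal F_n+O(N\varepsilon)$. Since $\xi_{n+1}$ is a convex combination of $\xi_n$, $\xi_n'$ and $-e_n/\alpha_n$,
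$$\|\xi_{n+1}\|^2\le(1-\alpha_n)\|\xi_n\|^2-c(\mathcal F_n+\|\xi_n-\xi_n'\|^2)+O(N\varepsilon).$$
Thus $\|\xi_n\|^2\lesssim N\varepsilon/\alpha$ for $3N/2\le n\le2N$. Summing over that range shows that at least $N/4$ indices $n<2N$ satisfy
$$\mathcal F_n+\|\xi_n-\xi_n'\|^2\lesssim N\varepsilon.$$

Fix such an $n$. Since $\|X_n(0)-X_n(n)\|^2\lesssim\ell P$, we have $\|x_n-T^nx_n\|\lesssim\sqrt{N\varepsilon}=o(L_0v)$. Let $b=\lceil L_0\rceil$. Some $b$ consecutive terms of $\mathcal F_n$, starting at $k$, have sum $O(b\varepsilon)$. The functions $Y_n(k)$ and $Y_n(k+b)$ have disjoint supports and norms comparable to $\sqrt{AK}=L_0v$. Hence
$$cbv-O(b\sqrt\varepsilon)\le\|T^kx_n-T^{k+b}x_n\|\le\|x_n-T^bx_n\|\le2\|x_n-T^nx_n\|+bd_n.$$
It follows that $d_n\gtrsim v$, and so $\Sigma(N)\gtrsim Nv=N^{1/2-5r/6}(\log N)^{-4}$.

Finally, let $T_i,u_i$ be the data for $N=2^i$, $i\ge i_0$. On the Hilbert direct sum, which is isometric to $\ell^2$, define $(Tx)^{(i)}=i^{-1}T_i(ix^{(i)})$ and $u=(u_i/i)_i$. This mapping is firmly nonexpansive and fixes zero. The sequence $ix_n^{(i)}$ solves the $i$th problem and has norm at most $\max(\sqrt2,i\|x_1\|)\le2^i$ for large $i$. The preceding bound applies, with the extra factor $1/i$. □

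**Remark 3.1.** Neither averagedness nor the restriction to one constraint can be dropped from Theorem 3.1.

(i) Let $T=-I$ on $\mathbb R$ and $f\equiv1$. Then $d_n+d_{n+1}=2(|x_n|+|x_{n+1}|)\ge2\alpha_n$. So (1.2) fails whenever $\sum\alpha_n=\infty$.

(ii) With one additional mapping $T_1$ and constant inner parameters, the scheme of [3] becomes
$$y_n=(1-\vartheta)x_n+\vartheta T_1x_n,\qquad x_{n+1}=\alpha_nu+\gamma x_n+(\lambda-\alpha_n)T^ny_n,$$
where $0<\vartheta<1$. Allow arbitrary $\alpha_n\in[0,\lambda]$. On $\mathbb C^2$, let $T=\operatorname{diag}(1,\zeta)$ with $\zeta=(1+e^{i/\sqrt N})/2$. Let $T_1$ project onto $\mathbb C(1,t)$, where $t=1/(4\sqrt N)$, and take $x_1=u=(1,0)$.

Induction gives $|x_n^{(2)}|\le t$ and $|x_n^{(1)}-1|\le2nt^2$. Hence $|x_n^{(2)}|+|y_n^{(2)}|\ge\vartheta t/2$ for $N\le n<2N$. Over this range, the recursion also gives $\sum|x_n^{(2)}|\le\sum|y_n^{(2)}|+t/\lambda$, and $|\zeta^n(1-\zeta)|\gtrsim N^{-1/2}$. So the corresponding part of (1.2) is $\gtrsim1$.

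Take the direct sum over $N=2^j$, with anchors and initial points scaled by $1/j$. Then (1.2) fails, although both mappings are linear and firmly nonexpansive.

**Remark 3.2.** Condition (1.2) is an assumption in [2, 3]. For scheme (1.3) with $0<r\le1$ and $r\ne3/5$, Theorems 3.1 and 3.2 show that it holds for all averaged mappings with a fixed point and all contractions exactly when $r>3/5$. For $r<3/5$, the two theorems give the same growth exponent $1/2-5r/6$. Their bounds differ by a factor $N^{o(1)}$, so they do not decide $r=3/5$. Theorem 3.2 concerns the failure of the hypothesis and does not assert that the iterates diverge.
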